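# Global optimization in point-tracking control of the planar obstacle problem: quasi-polynomial time for a fixed number of points

Claude

*Autonomous unpublished manuscript*

The global solution of an optimal control problem for the obstacle problem, with tracking of the state at $m$ points, is analyzed. The setting is the Laplacian on a planar polygon composed of dyadic squares, with a piecewise constant load and an unconstrained $L^2$-control. A deterministic algorithm is constructed which returns a control within $\varepsilon$ of the global optimal value in time $\exp(C\sqrt m\,\log^6(B/\varepsilon))$, where $B$ bounds the magnitude and the resolution of the data. Neither strict complementarity nor a second order condition is assumed. If $m$ is part of the input, the problem is shown to be NP-hard, and the power $1/2$ of $m$ cannot be lowered unless the exponential time hypothesis fails.

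*2020 Mathematics Subject Classification:* Primary 49M25, 65K15, 90C26, 90C33, 68Q25.

*Keywords:* Optimal control of variational inequalities, point-tracking, global optimization, quadtree meshes, computational complexity.

## 1. Introduction

This paper is concerned with the computation of globally near-optimal controls for the obstacle problem when the objective observes the state at finitely many points. The problem class was introduced by Brett, Elliott, Hintermüller and Löbhard [9] as a model for identification from point measurements. They derived a C-stationarity system and built an adaptive finite element method on it. Since the problem is in general non-convex, a stationary point need not be a best fit to the measurements. We ask how expensive it is to find a best fit.

Most of the literature on control of the obstacle problem is local in nature. We refer to [25] for strong stationarity, to [15] for path-following methods and to [24] for finite element error estimates. Global results are available in special situations. Subharmonic obstacles lead to a convex problem [10], and [2] gives an inequality which, if it holds at a computed stationary point, certifies global optimality. For general data one can enumerate the active sets on a mesh that resolves the tolerance $\varepsilon$. This takes time exponential in a power of $1/\varepsilon$, and we know of no published method that avoids such a bound.

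We show that point-tracking in the plane permits a much faster method. For the Laplacian without control constraints, and for a fixed number $m$ of points, the cost is quasi-polynomial in $1/\varepsilon$ and in the size of the data (Theorem 2.2). The exponent grows like $\sqrt m$, and this power is optimal under the exponential time hypothesis (Theorem 2.3). These are worst-case complexity bounds; we do not claim that the algorithm is practical. Control constraints, variable coefficients and three-dimensional domains are not covered.

The upper bound rests on two structural facts. First, the problem is non-convex only where the Green's function of the inactive set, with pole at a tracking point, is not negligible. In the plane, a quadtree mesh adapted to this region has separators of size $\sqrt m$ times a power of a logarithm, however irregular the free boundary is. Second, on each element of this mesh the solutions of the optimality system are determined to high accuracy by polylogarithmically many averages, even in the presence of biactivity. The mesh is unknown, but its separators can be found by recursive enumeration.

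Several ingredients have predecessors. Decay of Green's functions through Hardy's inequality goes back to [1, 3], and a related squared logarithm appears for the planar walk on spheres in [7]. For linear elliptic equations, the approximation of local solutions through coarse averages is due to [5]; see also [22], and [4] for nudging by averages. The enumeration of separators of an unknown solution is taken from [23], and quasi-polynomial algorithms based on hyperbolic geometry appear in [19].

Section 2 states the results and reduces the upper bound to a discrete problem. Section 3 constructs the quadtree mesh, and Section 4 contains the local approximation result and the algorithm. The lower bound is proved in Section 5.

*Notation.* We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$, and $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for their Euclidean counterparts. Further, $t_+=\max(0,t)$, and $1_E$ is the characteristic function of $E$. Time is measured in bit operations. The generic constant $C$, which also appears in exponents, does not depend on the instance.

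## 2. Model problem and its discretization

### 2.1 *Statement of the problem*

Fix a Lipschitz domain $\Omega\subset(0,1)^2$ which is the interior of a finite union of closed dyadic squares, such as a square or an L-shaped domain. For $f,u\in L^2(\Omega)$, let $S(u)=y\in H_0^1(\Omega)$ solve

$$\xi=-\Delta y-u-f\ge0,\qquad y\ge0,\qquad \xi y=0. \tag{2.1}$$

It is known that $0\le\xi\le|u+f|$, see [26], so $y$ is continuous. Given a set $I\subset\Omega$ of $m\ge1$ points, targets $d_w\in\mathbb R$ and $\nu>0$, we consider the problem

$$\text{Minimize}\quad J(u)=\frac12\sum_{w\in I}\big(S(u)(w)-d_w\big)^2+\frac\nu2\|u\|^2\quad\text{over }u\in L^2(\Omega). \tag{2.2}$$

This is [9, (2.6)] with the Laplacian and $U_{ad}=L^2(\Omega)$. Its optimal value is denoted by $J^\star$.

DEFINITION 2.1 Let $B\ge2$ be a power of two. An instance of (2.2) has *size* $B$ if $f$ is constant on the squares of the grid $B^{-1}\mathbb Z^2$, the tracking points are nodes of this grid, and $\nu$, the targets and the values of $f$ belong to $B^{-1}\mathbb Z\cap[-B,B]$.

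THEOREM 2.2 There is a deterministic algorithm which, given an instance of (2.2) of size $B$ and a tolerance $\varepsilon\in(0,1)$, computes a piecewise constant control $u_\varepsilon$ and a number $J_\varepsilon$ with

$$J(u_\varepsilon)\le J^\star+\varepsilon,\qquad |J_\varepsilon-J^\star|\le\varepsilon,$$

in time $\exp\big(C\sqrt m\,\log^6(B/\varepsilon)\big)$. The constant $C$ depends only on $\Omega$.

The exponential time hypothesis (ETH) implies that 3-SAT with $k$ clauses cannot be decided in time $e^{o(k)}$, see [16].

THEOREM 2.3 Let $\Omega=(0,1)^2$. From a 3-SAT formula with $k\ge2$ clauses one can compute in polynomial time an instance of (2.2) of size $B\le k^C$ with $m\le Ck^2$, and a rational number $t$, such that $J^\star\le t-1/B$ if the formula is satisfiable and $J^\star\ge t+1/B$ otherwise.

Consequently, the task in Theorem 2.2 is NP-hard. Under ETH it cannot be performed in time $\exp\big(o(\sqrt m)+\log^C(B/\varepsilon)\big)$, nor in time $\exp\big(Cm^\beta\log^C(B/\varepsilon)\big)$ with $\beta<1/2$, for any $C$.

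### 2.2 *$P^1$ finite element discretization*

Let $n\ge B$ be a power of two such that the grid of width $h=1/n$ resolves $\Omega$. Put $\Lambda=\{0,\dots,n-1\}^2$ and $V=\{x\in\mathbb Z^2\mid hx\in\Omega\}$, and identify $I$ with a subset of $V$. Functions on $V$ are extended by zero to $\mathbb Z^2$. If every grid square is cut along a diagonal, the stiffness matrix of $P^1$ elements is

$$(Av)(x)=\sum_{x'\sim x}\big(v(x)-v(x')\big),$$

where $x'$ runs over the four neighbors of $x$. For $u,f\in\mathbb R^V$ and $\nu_h>0$, let $S_h(u)$ be the solution $y$ of $\min\{y,Ay-u-f\}=0$ on $V$, and set

$$j(u)=\frac12\sum_{w\in I}\big(S_h(u)(w)-d_w\big)^2+\frac{\nu_h}2|u|^2,\qquad j^\star=\min j .$$

To discretize (2.2), we take $\nu_h=\nu n^2$ and associate with a function in $L^2(\Omega)$ the vector of its integrals over the cells $hx+(0,h)^2$, $x\in V$.

We use the discrete Sobolev inequality [8, Sect. 4.9] in the following form. If $R\subset\mathbb Z^2$ is a square of side at most $3n$ and $v$ has a zero in $R$, then

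$$\max_Rv^2\le C\log n\sum_{x\sim x'\text{ in }R}\big(v(x)-v(x')\big)^2. \tag{2.3}$$

LEMMA 2.4 For $u,f\in L^2(\Omega)$ and $x\in V$ it holds that $|S(u)(hx)-S_h(u)(x)|\le Ch^{1/4}\|u+f\|$.

*Proof.* We argue as in [13]. Let $F=u+f$ and $y=S(u)$. Then $\|y\|_{H^{3/2}(\Omega)}\le C\|F\|$ by [17]. Let $y_h$ be the $P^1$ function with nodal values $S_h(u)$, let $i_hy$ be the nodal interpolant, and put $e=i_hy-y_h$. Replacing $e$ on each grid square by its value at the lower left vertex changes it by at most $Ch\|\nabla e\|$ in $L^2$. The discrete variational inequality therefore gives

$$(\nabla y_h,\nabla e)\ge(F,e)-Ch\|F\|\|\nabla e\|.$$

From (2.1) and $y_h\ge0$ we get $(\nabla y,\nabla e)\le(F,e)+(\xi,i_hy-y)$. With the interpolation estimates, this yields

$$\|\nabla e\|^2\le Ch^{1/2}\|F\|\|\nabla e\|+Ch^{3/2}\|F\|^2.$$

Now apply (2.3). □

Sections 3 and 4 are devoted to the following result.

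THEOREM 2.5 Let $c\ge1$. Assume that $n\ge2$ is a power of two, that $\emptyset\ne I\subset V\subset\{1,\dots,n-1\}^2$, and that $f(x)$, $d_w$ and $\nu_h>0$ are rational numbers with numerators and denominators of modulus at most $n^c$. Then a vector $u$ with $j(u)\le j^\star+n^{-c}$ can be computed deterministically in time $\exp(C\sqrt m\log^6n)$, where $C$ depends only on $c$.

*Proof of Theorem 2.2.* The vector associated with $u\in L^2(\Omega)$ satisfies $\nu_h|u|^2\le\nu\|u\|^2$. Every vector arises, with equality, from a piecewise constant control. Moreover $J(0),j(0)\le B^C$, so only controls with $\|u\|\le B^C$ matter in either problem. By Lemma 2.4, the two tracking terms differ by at most $B^Ch^{1/4}$ for such controls. Choose $n\le(B/\varepsilon)^C$ so that this number and $1/n$ are at most $\varepsilon/3$. Apply Theorem 2.5 with $c=4$, and return the corresponding piecewise constant control and $J_\varepsilon=j(u)$. Evaluating $j(u)$ requires the solution of a convex quadratic program with rational data, which is possible exactly and in polynomial time [20]. □

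For $D\subset V$, let $G_D$ be the inverse of the restriction of $A$ to $D$, extended by zero. It is symmetric. The maximum principle gives $0\le G_D(x,x')\le G_V(x,x')$ and $G_V1\le n^2$, as well as $G_D(x,x)\ge1/4$ for $x\in D$.

LEMMA 2.6 Let $\delta\ge0$ and $u,y,z\in\mathbb R^V$. If $\min\{y,Ay-u-f\}\le\delta$ on $V$, then $y\le S_h(u)+2n^2\delta$. If $\min\{z,Az-u-f\}\ge-\delta$ on $V$, then $z\ge S_h(u)-2n^2\delta$.

*Proof.* The function $b=\delta(1_V+G_V1)$ satisfies $\delta\le b\le2n^2\delta$ and $Ab\ge\delta$ on $V$. Passing to $y-b$ and $z+b$, we may assume $\delta=0$. On $\{y>S_h(u)\}$ we have $y>0$, hence $Ay\le u+f\le AS_h(u)$. On $\{z<S_h(u)\}$ we have $S_h(u)>0$, hence $AS_h(u)=u+f\le Az$. By the maximum principle both sets are empty. □

## 3. Structure of a nearly optimal solution

In Sections 3 and 4 the assumptions of Theorem 2.5 hold and constants may depend on $c$. We write $L=\log_2n$ and $\epsilon=n^{-c}/3$.

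### 3.1 *Optimality system for a convex auxiliary problem*

We measure undershooting of the targets with a subsolution $y$ and overshooting with a supersolution $z$. To this end, define

$$\Phi(u,y,z)=\frac12\sum_{w\in I}\Big[\big(d_w-y(w)\big)_+^2+\big(z(w)-d_w\big)_+^2\Big]+\frac{\nu_h}2|u|^2 ,$$

so that $j(u)=\Phi(u,S_h(u),S_h(u))$.

PROPOSITION 3.1 There are a set $D\subset V$ and functions $y,p,z,q\in\mathbb R^V$, bounded in modulus by $M=n^C$, such that with $u=p-q$ and $\xi=Az-u-f$ it holds that

$$y=p=0\ \text{ off }D,\qquad Ay=u+f\ \text{ on }D,\qquad Ap=0\ \text{ on }D\setminus I, \tag{3.1a}$$

$$z,q,\xi\ge0,\qquad z\xi=q\xi=0\quad\text{on }V, \tag{3.1b}$$

$$Aq\le0,\qquad zAq=0\quad\text{on }V\setminus I. \tag{3.1c}$$

Furthermore, $\Phi(u,y,z)\le j^\star+\epsilon$ and

$$\max_{w\in I}G_D(w,x)\ge n^{-C}\qquad\text{for all }x\in D. \tag{3.2}$$

*Proof. Choice of $D$.* Let $\bar u$ minimize $j$ and put $F=\bar u+f$. From $j(\bar u)\le j(0)$ we get $|F|\le n^C$. Start with $D=\{S_h(\bar u)>0\}$, for which $G_DF=S_h(\bar u)$. Let $\eta>0$. As long as there is a node $x\in D$ with $\max_wG_D(w,x)<\eta$, remove it from $D$. We have

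$$G_DF-G_{D\setminus\{x\}}F=\frac{(G_DF)(x)}{G_D(x,x)}\,G_D(\cdot,x),$$

because both sides vanish off $D$, are discrete harmonic on $D\setminus\{x\}$ and agree at $x$. Each removal thus changes the values on $I$ by at most $n^C\eta$, and there are at most $n^2$ removals. For a sufficiently small $\eta=n^{-C}$, the final set satisfies (3.2) and $\Phi(\bar u,G_DF,S_h(\bar u))\le j^\star+\epsilon$.

*Optimality system.* With this $D$, consider the convex problem

$$\text{Minimize }\ \Phi\big(u,G_D(u+f),z\big)\quad\text{subject to}\quad z\ge0,\quad Az\ge u+f\quad\text{on }V.$$

Its value is at most $j^\star+\epsilon$. By Lemma 2.6, $S_h(u)$ is the smallest feasible $z$ for given $u$. Hence there is a minimizer with $z=S_h(u)$, and in particular $z\xi=0$. Put $y=G_D(u+f)$. The objective is $C^1$ and the constraints are linear, so there are multipliers $q,\mu\ge0$ with $q\xi=\mu z=0$ and

$$u=p-q,\qquad p:=\frac1{\nu_h}\sum_{w\in I}\big(d_w-y(w)\big)_+G_D(w,\cdot),\qquad Aq+\mu=\frac1{\nu_h}\sum_{w\in I}\big(z(w)-d_w\big)_+1_{\{w\}} .$$

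This proves (3.1). The bound on the objective gives $|u|\le n^C$, and bounds of the same kind follow for $y$, $z$ and $p$. The last equation and $\mu\ge0$ give $0\le q\le n^C$. □

The set $D$ and these functions are fixed from now on. The algorithm does not know them.

### 3.2 *A quadtree mesh with small separators*

A *dyadic square* is a set of $\ell\times\ell$ nodes obtained from $\Lambda$ by repeated quartering. For such a square $Q$, let $3Q\subset\mathbb Z^2$ be the concentric square of side $3\ell$. We call $Q$ *pure* if $\ell=1$, or if $3Q\cap I=\emptyset$ and $3Q$ is either contained in $D$ or disjoint from $D$. The maximal pure squares are called *tiles*. They partition $\Lambda$, and $\Lambda$ itself is not a tile. Let $\ell(x)$ be the side of the tile containing $x$.

If two tiles touch, possibly only diagonally, their sides differ by a factor of at most two. Indeed, otherwise the parent $P$ of the smaller tile would satisfy $3P\subset3Q$, where $Q$ is the larger tile, and $P$ would be pure.

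Let $\mathcal G$ be the graph whose vertices are the tiles, two tiles being adjacent if a grid edge joins them. It is a contraction of a grid and hence planar. Its degrees are at most $8$.

PROPOSITION 3.2 Every tile is within distance $CL^2$ in $\mathcal G$ of a tile that contains a tracking point.

*Proof.* Give the grid edge $xx'$ in $\Lambda$ the length $1/\max\{\ell(x),\ell(x')\}$, and let $\theta(x)$ be the resulting distance from $x$ to $I$. All nodes of $\Lambda$ within $\max\{1,\ell/2\}$ steps of a tile $Q$ of side $\ell$ belong to $Q$ or to tiles touching $Q$. A path starting in $Q$ therefore has length at least $1/4$ when it first leaves these tiles, and at that moment it has moved by at most $3$ in $\mathcal G$. It thus suffices to show $\theta\le CL^2$.

*A Hardy inequality.* Let $v$ vanish outside $D\setminus I$, and let $Q$ be a tile of side $\ell$ that meets $D$. Its parent $P$ is not pure, so $3P$ contains a zero of $v$. We estimate $\sum_Qv^2/\ell^2\le\max_Qv^2$ by (2.3) on $3P$. A grid edge lies in $3P$ for at most $36$ tiles of each of the at most $L$ sizes. Summation gives

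$$\sum_{x\in\Lambda}\frac{v(x)^2}{\ell(x)^2}\le CL^2\langle v,Av\rangle. \tag{3.3}$$

*Nodes in $D$.* Let $g=1$ on $D\cap I$, $g=0$ off $D$, and $Ag=0$ on $D\setminus I$. The maximum principle gives $0\le g\le1$ and $G_D(w,\cdot)\le n^2g$ for $w\in I$. By (3.2), $g\ge n^{-C}$ on $D$.

Put $\phi=e^{\alpha\theta}-1$ with $0<\alpha\le1$. Since $\phi$ vanishes on $I$, we have $\langle Ag,\phi^2g\rangle=0$. Moreover $|\phi(x)-\phi(x')|\le C\alpha(1+\phi(x))/\ell(x)$ for neighbors $x,x'\in\Lambda$. Summing over edges, we obtain

$$\langle\phi g,A(\phi g)\rangle=\langle Ag,\phi^2g\rangle+\sum_{x\sim x'}g(x)g(x')\big(\phi(x)-\phi(x')\big)^2\le C\alpha^2\sum_\Lambda\frac{g^2(1+\phi^2)}{\ell^2}.$$

We combine this with (3.3) for $v=\phi g$ and take for $\alpha$ a sufficiently small constant multiple of $1/L$. Absorption gives $\sum\phi^2g^2/\ell^2\le\sum g^2/\ell^2\le n^2$. Hence $\phi g\le n^2$. On $D$ this implies $\phi\le n^C$, and so $\theta\le CL^2$.

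*Other nodes.* A node that is $k\ge1$ grid steps away from $D\cup I$ lies in a tile of side at least $k/8$. A path to $D\cup I$ with the least number of steps therefore has length at most $\sum_{k\le2n}8/k\le CL$. □

COROLLARY 3.3 For any non-negative weights on the tiles, there is a set $\Sigma$ of at most $C\sqrt mL^2$ tiles such that each component of $\mathcal G-\Sigma$ carries at most half of the total weight.

*Proof.* A planar graph in which every vertex is within distance $r\ge1$ of one of $m$ given vertices has branchwidth, and hence treewidth, at most $Cr\sqrt m$, see [12]. A vertex-weighted graph of treewidth $t$ has a separator of the required kind with at most $t+1$ vertices, see [11, Ch. 7]. □

## 4. Global solution algorithm

### 4.1 *Catalogues of local solutions*

The system (3.1) may have exponentially many active sets within a single tile. We show that its solutions can nevertheless be listed to any polynomial accuracy.

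PROPOSITION 4.1 Let $\delta=n^{-c'}$ for a fixed integer $c'\ge1$. For every dyadic square $Q$ one can compute from the data, in time $\exp(CL^3)$ with $C=C(c,c')$, a list $\mathcal L(Q)$ of triples of functions on $Q$ with the following property. If $Q$ is a tile, then some member of $\mathcal L(Q)$ differs from $(u,y,z)|_Q$ by at most $\delta$ in the maximum norm.

*Proof.* Let $K\ge2$ be a power of two with $K\le CL$, to be fixed at the end, and let $\ell$ be the side of $Q$. If $\ell<K$, we list all triples with values in $\delta\mathbb Z\cap[-2M,2M]$. There are at most $(n^C)^{3K^2}\le\exp(CL^3)$ of them. Assume from now on that $\ell\ge K$.

*A polyhedron.* Put $R=3Q$ and $H=\ell/K$. Let $R^\circ$ be the set of nodes of $R$ whose neighbors all lie in $R$. We carry out the construction for $E=\emptyset$ and, if $R\subset V$, also for $E=R$.

Consider quadruples $X=(y,p,z,q)$ with $y,p$ supported in $E$ and $z,q$ supported in $R\cap V$. As before, we abbreviate $u=p-q$ and $\xi=Az-u-f$. Let $\mathcal P$ be the polyhedron of those $X$ which are bounded in modulus by $M$ and satisfy

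$$z,q\ge0,\qquad \xi\ge0,\ \ Aq\le0\ \text{ on }R^\circ\cap V,\qquad Ay=u+f,\ \ Ap=0\ \text{ on }R^\circ\cap E.$$

For $X\in\mathcal P$, the function

$$\operatorname{gap}(X)=q\xi-zAq+\frac1{4H^2}\big(z\xi+y(Ay-u-f)\big)+2H^2pAp$$

is non-negative on $R^\circ$. If $Q$ is a tile, let $X^\star$ be the quadruple of Proposition 3.1 multiplied by $1_R$. For $E=R\cap D$, the system (3.1) shows that $X^\star\in\mathcal P$ and $\operatorname{gap}(X^\star)=0$ on $R^\circ$.

*A quadratic program.* Let $x_Q$ be the center of $Q$, and put

$$\varphi(x)=e^{-\gamma|x-x_Q|^2},\qquad \frac a{2H\ell}\le\gamma\le\frac a{H\ell}.$$

Here $a\in(0,1/2]$ is a small absolute constant, and $\gamma$ is chosen so that $e^{-\gamma/4}$ is a rational number with $O(L)$ bits. Write

$$\tilde y=H^{-2}\varphi y,\qquad\tilde z=H^{-2}\varphi z,\qquad\tilde p=\varphi p,\qquad\tilde q=\varphi q .$$

Divide $R$ into $9K^2$ blocks of side $H$, and let $\Pi$ be the orthogonal projection onto blockwise constant functions. For blockwise constant $b_1,b_2,b_3$, define

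$$\Gamma(X)=\sum_R\varphi^2\operatorname{gap}(X)+\tfrac14|\Pi\tilde y-b_1|^2+\tfrac14|\Pi\tilde z-b_2|^2+2|\Pi\tilde p-b_3|^2 .$$

We claim that the homogeneous quadratic part $\Gamma_2$ of $\Gamma$ satisfies

$$\Gamma_2(X)\ge\tfrac1{16}\big(|\tilde y|^2+|\tilde z|^2+|\tilde p|^2+|\tilde q|^2\big) \tag{4.1}$$

for all quadruples supported in $R$.

*Proof of (4.1).* For $v$ supported in $R$, put $[v]^2=H^2\langle v,Av\rangle+|\Pi v|^2$. The graph Laplacian of a block of side $H\ge2$ has spectral gap $4\sin^2(\pi/(2H))\ge4/H^2$. Hence $|v|\le[v]$, which is trivial for $H=1$.

On $R$ we have $\varphi A(\varphi^{-1}v)=Av-Tv$, where

$$(Tv)(x)=\sum_{x'\sim x}(e^{t_{xx'}}-1)v(x'),\qquad t_{xx'}=\gamma\big(1+2(x'-x)\cdot(x-x_Q)\big).$$

Here $|t_{xx'}|\le4a/H$ and $\sum_{x'}t_{xx'}=4\gamma\le4a/H^2$, so that $|\sum_{x'}(e^{\pm t_{xx'}}-1)|\le Ca/H^2$. The transpose $T^\top$ is obtained by changing the sign of $t_{xx'}$. Writing $v(x')=v(x)+(v(x')-v(x))$, we find, with norms taken over $R$,

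$$H^2|Tv|+H^2|T^\top v|\le Ca[v]. \tag{4.2}$$

In $\Gamma_2$ the terms $H^2\langle\tilde q,A\tilde z\rangle$ and $-H^2\langle\tilde z,A\tilde q\rangle$ cancel. What remains is

$$\begin{aligned}\Gamma_2(X)={}&|\tilde q|^2+\tfrac14[\tilde y]^2+\tfrac14[\tilde z]^2+2[\tilde p]^2-\langle\tilde q,\tilde p\rangle-\tfrac14\langle\tilde y+\tilde z,\tilde p-\tilde q\rangle\\&-H^2\Big(\langle\tilde q,(T-T^\top)\tilde z\rangle+\tfrac14\langle\tilde y,T\tilde y\rangle+\tfrac14\langle\tilde z,T\tilde z\rangle+2\langle\tilde p,T\tilde p\rangle\Big).\end{aligned}$$

Young's inequality gives

$$|\langle\tilde q,\tilde p\rangle|\le\tfrac14|\tilde q|^2+|\tilde p|^2,\qquad\tfrac14|\langle\tilde y+\tilde z,\tilde p-\tilde q\rangle|\le\tfrac18\big(|\tilde y|^2+|\tilde z|^2\big)+\tfrac12\big(|\tilde p|^2+|\tilde q|^2\big).$$

The first line of $\Gamma_2$ is thus at least $\frac18(|\tilde q|^2+[\tilde y]^2+[\tilde z]^2+[\tilde p]^2)$. By (4.2), the second line is bounded in modulus by $Ca$ times the same sum. This proves (4.1) for small $a$.

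*The list.* For each choice of $b_1,b_2,b_3$ with values in $2^{-K}\mathbb Z\cap[-M,M]$, we minimize $\Gamma$ over $\mathcal P$, unless $\mathcal P$ is empty. We put the triple $(u,y,z)|_Q$ of the minimizer $\hat X$ into $\mathcal L(Q)$. By (4.1) these are convex quadratic programs with rational data of size $n^C$, so each takes time $n^C$ by [20]. Their number is at most $2(2^{K+1}M+1)^{27K^2}\le\exp(CL^3)$.

*Accuracy.* Let $Q$ be a tile and put $\kappa=e^{-\gamma\ell^2}$, so that $2^{-K}\le\kappa\le e^{-aK/2}$. We have $\varphi^2\ge\kappa$ on $Q$ and $\varphi^2\le\kappa^2$ on $R\setminus R^\circ$. Hence $\Gamma\ge-n^C\kappa^2$ on $\mathcal P$. If the $b_i$ are the rounded block averages belonging to $X^\star$, then also $\Gamma(\hat X)\le\Gamma(X^\star)\le n^C\kappa^2$. Since $\mathcal P$ is convex,

$$\tfrac12\Gamma_2(X^\star-\hat X)=\Gamma(X^\star)+\Gamma(\hat X)-2\Gamma\big(\tfrac12(X^\star+\hat X)\big)\le n^C\kappa^2 .$$

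By (4.1), $|X^\star-\hat X|^2\le n^C\kappa\le n^Ce^{-aK/2}$ on $Q$. The exponent $C$ does not depend on $K$, because $1\le H\le n$. It remains to choose $K\le CL$ so large that this bound is at most $\delta^2/4$. □

### 4.2 *Recursive search over separators*

An *assignment* is a triple $Y=(u,y,z)$ of functions on $\Lambda$; its values outside $V$ are read as zero. For $x\in V$, we set $c_x(Y)=+\infty$ unless

$$\min\{y,Ay-u-f\}(x)\le9\delta\qquad\text{and}\qquad\min\{z,Az-u-f\}(x)\ge-9\delta .$$

If both inequalities hold, $c_x(Y)$ is the contribution of the node $x$ to $\Phi(Y)$. Thus $c_x$ depends only on the values on the five-point stencil of $x$. For $U\subset\Lambda$, let $c_U$ be the sum of those $c_x$ whose stencil meets $U$.

A *labeled square* is a dyadic square $Q$ together with a member of $\mathcal L(Q)$. The *clusters* of a set of nodes are its connected components when nodes at most two grid steps apart are regarded as adjacent. Let $k_0\le C\sqrt mL^2$ be nine times the bound in Corollary 3.3.

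**Algorithm 1** `search`$(U,Y)$

**Input:** A non-empty set $U\subset\Lambda$, and values of $Y$ at the nodes of $\Lambda\setminus U$ within two steps of $U$.

1. For each family of at most $k_0$ disjoint labeled squares contained in $U$:
   - Extend $Y$ by the labels, and find the clusters $U_1,\dots,U_r$ of the uncovered part of $U$.
   - If some $U_i$ contains more than half of the nodes of $U$, discard the family.
   - Otherwise extend $Y$ to each $U_i$ by `search`$(U_i,Y)$.
2. Among the extensions so obtained, return one with the least value of $c_U$. If there is none, extend by zero.

*Proof of Theorem 2.5. A reference assignment.* On each tile choose a label as in Proposition 4.1. This defines an assignment $Y^\star$. The triple of Proposition 3.1 satisfies the two inequalities above with $0$ in place of $\delta$. A perturbation of size $\delta$ changes $Ay-u$ and $Az-u$ by at most $9\delta$. Therefore

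$$c_\Lambda(Y^\star)=\Phi(Y^\star)\le j^\star+\epsilon+n^C\delta, \tag{4.3}$$

where $C$ does not depend on $c'$.

*The search does at least as well.* We show by induction on the cardinality of $U$: if $U$ is a union of tiles and the given values agree with $Y^\star$, then the output $Y$ satisfies $c_U(Y)\le c_U(Y^\star)$.

Apply Corollary 3.3 with the weights $\operatorname{card}(Q\cap U)$. Consider the family of those tiles in $U$ which belong to $\Sigma$ or are adjacent to $\Sigma$, labeled by $Y^\star$. It has at most $k_0$ members. A path of at most two steps between uncovered nodes cannot meet a tile of $\Sigma$. Hence each cluster $U_i$ is a union of tiles from a single component of $\mathcal G-\Sigma$, and the family is not discarded.

A stencil meets at most one cluster. Thus $c_U$ is the sum of the $c_{U_i}$ and of terms that involve only values already fixed. The induction hypothesis for the $U_i$ proves the claim.

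*Conclusion.* For $U=\Lambda$ we obtain an assignment $Y=(u,y,z)$ with $\Phi(Y)=c_\Lambda(Y)\le c_\Lambda(Y^\star)<\infty$. Lemma 2.6 gives $y-18n^2\delta\le S_h(u)\le z+18n^2\delta$, and so $\sqrt{j(u)}\le\sqrt{\Phi(Y)}+n^C\delta$. For $c'$ large enough, (4.3) yields $j(u)\le j^\star+3\epsilon$.

There are at most $\exp(CL^3)$ labeled squares. Each call of `search` therefore makes at most $n^2\exp(Ck_0L^3)$ recursive calls, and the depth of the recursion is at most $2L+1$. The total time is $\exp(Ck_0L^4)\le\exp(C\sqrt mL^6)$. □

## 5. Lower bound

### 5.1 *A combinatorial problem*

We reduce from a variant of Minesweeper, cf. [18]. A *board* of side $N$ consists of a set $\mathcal C$ of unit lattice cells in $[2,N-2]^2$, a set $\mathcal Z$ of corners of these cells, and integers $0\le t_\zeta\le\operatorname{card}\mathcal C(\zeta)$ for $\zeta\in\mathcal Z$. Here $\mathcal C(\zeta)$ is the set of cells in $\mathcal C$ with corner $\zeta$. A *solution* is a vector $\sigma\in\{0,1\}^{\mathcal C}$ with $\sum_{T\in\mathcal C(\zeta)}\sigma_T=t_\zeta$ for all $\zeta\in\mathcal Z$.

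LEMMA 5.1 From a 3-SAT formula with $k$ clauses one can compute in polynomial time a board of side $N\le Ck$ which has a solution if and only if the formula is satisfiable.

*Proof.* By the crossover construction of [21], in the form of Grid Embedded SAT [6], we may assume the following. Clauses have at most three literals, variables occur at most three times, and the incidence graph is drawn without crossings in a grid of side $Ck$.

Replace a clause $\alpha\vee\beta\vee\gamma$ by the standard equations

$$\bar\alpha+e_1+e_2=1,\qquad e_2+\beta+e_3=1,\qquad e_3+e_4+\bar\gamma=1$$

in new binary variables $e_i$. Shorter clauses become $\alpha+\beta+e=2$ or $\alpha=1$. In each case the equations are solvable exactly when the clause is true, and the drawing remains planar.

Cells and lattice points, joined when incident, form a rotated copy of the grid graph $\mathbb Z^2$. After magnification by a constant, the drawing becomes an induced subgraph of it, with variables at cells and equations at lattice points. Prescribe the sum $1$ at the interior lattice points of each connecting path, so that consecutive cells carry complementary values. A detour that lengthens a path by two reverses the transmitted value. Hence each equation can be given the literals it requires. □

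### 5.2 *An auxiliary control problem on a slit domain*

We may assume that $N$ is a large power of two. We work on $\Omega_N=(0,N)^2$; scaling to the unit square multiplies $f$ by $N^2$ and $\nu$ by $N^{-2}$. Put

$$s=N^{-c},\qquad r=s^{10},\qquad\nu=s^2,$$

where $c$ is a large integer. In this subsection the constants $C$ do not depend on $c$.

Let $\omega$ be the union of all open unit cells in $(1,N-1)^2$ and of the discs $B_s(\zeta)$, $\zeta\in\mathcal Z$. The cells thus communicate only through small holes. Let $x_T$ be the center of the cell $T$. Denote by $v=v(u)\in H_0^1(\omega)$ the solution of the obstacle problem in $\omega$ with load $u$ and the constraints

$$v\ge\chi_T:=1-|x-x_T|^2/r^2\quad\text{in }T,\qquad T\in\mathcal C .$$

Let $g_T$ be the Green's function of $T$ with pole $x_T$, extended by zero. Its norm $\vartheta=\|g_T\|$ is an absolute constant. Define

$$\tau=\Big(\frac\nu{\nu+\vartheta^2}\Big)^{1/2},\qquad d=\frac\tau{1-\tau},\qquad u_T=\frac{1+d}{\nu+\vartheta^2}\,g_T,\qquad u^\sigma=\sum_{T\in\mathcal C}\sigma_Tu_T .$$

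Both $\tau$ and $d$ are comparable to $s$. Moreover $\tau(1+d)=d$, $(g_T,u_T)=1+\tau$ and $\|u^\sigma\|\le CN\le N^2$.

LEMMA 5.2 There are numbers $b_0,b_1$ with $b_1-b_0\ge s^2/C$ such that for all $u$ with $\|u\|\le N^2$, all $\sigma\in\{0,1\}^{\mathcal C}$, $T\in\mathcal C$ and $\zeta\in\mathcal Z$,

$$\big|v(x_T)-\max\{1,(g_T,u)+e_T\}\big|\le N^Cs^5\quad\text{for some }e_T=e_T(u)\text{ with }|e_T|\le N^Cs^{9/4}, \tag{5.1}$$

$$\Big|v(\zeta)-\sum_{T\in\mathcal C(\zeta)}b_{\sigma_T}\Big|\le Cs\|u-u^\sigma\|+N^Cs^{9/4}. \tag{5.2}$$

*Proof. The holes.* Comparison gives $|v|\le N^C$, so contact occurs only within distance $N^Cr$ of the centers. In $\omega\cap B_{\sqrt s}(\zeta)$, write $v$ as the Green potential of $u$ plus a harmonic function. The potential is bounded by $C\sqrt s\|u\|$. The harmonic function vanishes on four radial slits that start at distance $s$ from $\zeta$. By Beurling's estimate [14, Ch. III], the outer circle has harmonic measure at most $C(s/\sqrt s)^{1/2}$ at points of $B_s(\zeta)$. Hence $|v|\le N^Cs^{1/4}$ in the holes, and thus on all lattice lines.

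*The cells.* On the boundary of a cell $T$, the function $v$ vanishes except within distance $s$ of the corners. Seen from $\bar B_{1/4}(x_T)$, this part of the boundary has harmonic measure at most $Cs^2$, since the Poisson kernel vanishes linearly at the corners. Let $v_T(u)$ solve the problem in $T$ alone with zero boundary values, and without obstacle if $T\notin\mathcal C$. Comparison yields

$$|v-v_T(u)|\le N^Cs^{9/4}\ \text{ on }\bar B_{1/4}(x_T),\qquad|v_T(u)-v_T(u')|\le C\|u-u'\|\ \text{ on }T. \tag{5.3}$$

For $T\in\mathcal C$, let $-\Delta v^0=u$ in $T$ and $v^0=v$ on $\partial T$. Then $v^0(x_T)=(g_T,u)+e_T$ with $|e_T|\le N^Cs^{9/4}$. We have $v(x_T)\ge1$ and, by the maximum principle,

$$v^0\le v\le v^0+\max_T(\chi_T-v^0)_+ .$$

The set $\{\chi_T>v^0\}$ lies within distance $N^Cr$ of $x_T$, and there $|v^0-v^0(x_T)|\le N^Cr^{1/2}$. This proves (5.1).

*The lattice points.* Let $\omega_\zeta$ be the union of $B_s(\zeta)$ and the four open cells at $\zeta$, with the four discs $\bar B_{1/4}(x_T)$ removed. Let $g_\zeta$ and $\mu_\zeta$ be its Green's function and harmonic measure with pole $\zeta$. Then

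$$v(\zeta)=(g_\zeta,u)+\int v\,d\mu_\zeta. \tag{5.4}$$

In complex notation, $x\mapsto((x-\zeta)/s)^4$ maps the plane with four infinite slits onto $\mathbb C\setminus[1,\infty)$. The Green's function of this slit plane with pole $\zeta$ is therefore

$$g_\infty=\frac1{8\pi}\log\Big|\frac{1+\lambda}{1-\lambda}\Big|,\qquad\lambda=\sqrt{1-((x-\zeta)/s)^4}.$$

For $|x-\zeta|\ge2s$ it is at most $Cs^2/|x-\zeta|^2$, and it is comparable to this bound in sectors around the diagonals. We have $g_\zeta\le g_\infty$, and the maximum principle gives $g_\zeta\ge g_\infty-Cs^2$ in $B_{1/4}(\zeta)$. Consequently $\|g_\zeta\|\le Cs$, and $g_\zeta\ge s^2/C$ on a disc independent of $s$ in each of the four cells.

In the unit disc slit along $[t,1)$, the circle has harmonic measure $\frac4\pi\arctan\sqrt t$ at the origin [14, Ch. III]. By the fourth power map, with $t=(4s)^4$, the mass of $\mu_\zeta$ outside $B_{1/4}(\zeta)$ is at most $Cs^2$. Since $v=0$ on $\partial\omega_\zeta\cap B_{1/4}(\zeta)$, the straight parts of $\partial\omega_\zeta$ contribute at most $N^Cs^{9/4}$ to (5.4).

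For $T\in\mathcal C(\zeta)$ and $i\in\{0,1\}$, define

$$b_i=(g_\zeta,i\,u_T)+\int_{\partial B_{1/4}(x_T)}v_T(i\,u_T)\,d\mu_\zeta .$$

By symmetry these numbers do not depend on $T$ or $\zeta$. Now (5.2) follows from (5.3) and (5.4). Finally, $b_1\ge(g_\zeta,u_T)\ge s^2/C$, whereas $v_T(0)\le\min\{1,\log|x-x_T|/\log r\}$ gives $b_0\le Cs^2/|\log r|$. For large $c$ the bound on $b_1-b_0$ follows. □

For $\zeta\in\mathcal Z$, let $d_\zeta$ be any number with

$$\big|d_\zeta-b_0\operatorname{card}\mathcal C(\zeta)-(b_1-b_0)t_\zeta\big|\le N^Cs^{9/4}. \tag{5.5}$$

Put $J_0=\frac12d^2\operatorname{card}\mathcal C$ and

$$\tilde J(u)=\frac12\sum_{T\in\mathcal C}\big(v(x_T)-1-d\big)^2+\frac12\sum_{\zeta\in\mathcal Z}\big(v(\zeta)-d_\zeta\big)^2+\frac\nu2\|u\|^2 .$$

PROPOSITION 5.3 Let $c$ be sufficiently large. If $\sigma$ solves the board, then $\tilde J(u^\sigma)\le J_0+N^Cs^{17/4}$. If $\tilde J(u)\le J_0+s^{33/8}$ for some $u$, then the board has a solution.

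*Proof.* Let $\|u\|\le N^2$ and $T\in\mathcal C$. Put $E_T(u)=\frac\nu2\|u\|_{L^2(T)}^2+\frac12(v(x_T)-1-d)^2$. By (5.1), up to an error $N^Cs^5$, this equals one of

$$\frac\nu2\|u\|_{L^2(T)}^2+\frac{d^2}2,\qquad\frac\nu2\|u\|_{L^2(T)}^2+\frac12\big((g_T,u)+e_T-1-d\big)^2 .$$

With $e_T$ frozen, the second expression is a quadratic functional with Hessian at least $\nu$. Its minimizer lies within $C|e_T|$ of $u_T$, and its minimum is $\frac12\tau^2(1+d-e_T)^2=\frac12d^2+O(N^Cs^{17/4})$. Let $\sigma_T\in\{0,1\}$ indicate which expression applies. Summation gives

$$\tilde J(u)\ge J_0+\frac\nu4\|u-u^\sigma\|^2+\frac12\sum_{\zeta\in\mathcal Z}\big(v(\zeta)-d_\zeta\big)^2-N^Cs^{17/4}. \tag{5.6}$$

If $\tilde J(u)\le J_0+s^{33/8}$, then $\|u\|\le CN$, so (5.6) applies. It yields $\|u-u^\sigma\|\le Cs^{17/16}$ and $|v(\zeta)-d_\zeta|\le Cs^{33/16}$. By (5.2) and (5.5),

$$\Big|\sum_{T\in\mathcal C(\zeta)}\sigma_T-t_\zeta\Big|\le Cs^{1/16}<1,$$

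so $\sigma$ solves the board.

Conversely, let $\sigma$ be a solution and $u=u^\sigma$. As $|e_T|<\tau$, the first expression applies if $\sigma_T=0$ and the second if $\sigma_T=1$. Since $(g_T,u_T)-1-d=O(s^2)$, in both cases $E_T(u)\le\frac12d^2+N^Cs^{17/4}$. By (5.2) and (5.5), the lattice points contribute at most $N^Cs^{9/2}$. □

### 5.3 *Realization by a load*

*Proof of Theorem 2.3.* Fix $c$ as above, large enough also for the estimates below. We imitate the slits and the obstacles by a load on $\Omega_N$.

We use the following form of the comparison principle for (2.1). Suppose that $\hat y\in H_0^1(\Omega_N)$, that $\hat\xi=-\Delta\hat y-u-f\in L^2(\Omega_N)$ is non-negative, that $\hat y\ge-\delta$, and that $\hat y\le\delta$ on $\{\hat\xi>0\}$. Then $|\hat y-S(u)|\le\delta$, by the argument of Lemma 2.6. Let $G$ be the Green operator of $\Omega_N$. Taking $\hat y=S(u')+G(u-u')$ and interpolating between $H^1$ and $H^2$, we get in particular

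$$\|S(u)-S(u')\|_\infty\le2\|G(u-u')\|_\infty\le N^C\|u-u'\|_{H^{-1}}^{1/2}\|u-u'\|^{1/2}. \tag{5.7}$$

*The load.* Let $\|u\|\le N^2$, and extend $u$ and $v=v(u)$ by zero. Choose $M_1=N^C$ with $|v|\le M_1$ for all such $u$. In $\omega$ we have $-\Delta v=u+\xi$ with $0\le\xi\le4r^{-2}+|u|$. Every point of $\partial\omega$ lies on a segment of length $1/2$ in the complement of $\omega$. Beurling's estimate, used as in Lemma 5.2, and interior regularity therefore give $\|v\|_{C^{0,\beta}}\le s^{-C}$ for an absolute constant $\beta>0$.

Let $W=\bar\Omega_N\setminus\omega$, and let $W_\rho$ be its $\rho$-neighborhood, where $\rho$ is a sufficiently high power of $s$. Using standard cut-off functions, choose an explicit $\psi\in C^3(\bar\Omega_N)$ of norm at most $\rho^{-C}$ such that

- $\psi=0$ on $W_{2\rho}$ and $\psi\ge0$ on $W_{4\rho}$,
- $\psi=-\chi_T$ on $B_{1/4}(x_T)$ for $T\in\mathcal C$,
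- $\psi\ge M_1$ everywhere else.

Set $f=-\Delta\psi-\rho^{-3}1_{W_\rho}$. With a standard mollifier $\eta_\rho$ supported in $B_\rho(0)$, put

$$\hat y=\eta_\rho*v+\psi,\qquad\hat\xi=-\Delta\hat y-\eta_\rho*u-f.$$

Outside $W_\rho$ we have $\hat\xi=\eta_\rho*\xi\ge0$. On $W_\rho$ we have $\hat\xi\ge\rho^{-3}-N^C\rho^{-2}\ge0$. Thus $\hat\xi$ is positive only in $W_\rho$ or within distance $\rho$ of the contact set of $v$. With $\delta=s^{-C}\rho^\beta$, Hölder continuity gives $\hat y\le\delta$ on these sets and $\hat y\ge-\delta$ everywhere. Hence $|\hat y-S(\eta_\rho*u)|\le\delta$. Since $\|\eta_\rho*u-u\|_{H^{-1}}\le C\rho\|u\|$, inequality (5.7) yields

$$\|S(u)-\psi-v(u)\|_\infty\le s^5\qquad\text{whenever }\|u\|\le N^2. \tag{5.8}$$

By (5.7) again, (5.8) persists with $2s^5$ when $f$ is replaced by its rounded averages on a sufficiently fine grid, whose width is a fixed negative power of $N$.

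*The targets.* We track the points $x_T$, $T\in\mathcal C$, and $\zeta\in\mathcal Z$, so $m\le2N^2$. At $x_T$, where $\psi=-1$, the target is $d$, rounded to accuracy $s^5$.

For each $\zeta\in\mathcal Z$ separately, choose any $\sigma$ that satisfies the single equation at $\zeta$. As the target we take an approximation of $S(u^\sigma)(\zeta)$ with accuracy $s^3$. By (5.2) and (5.8), it has the form $\psi(\zeta)+d_\zeta$ with $d_\zeta$ as in (5.5).

These numbers are computable in polynomial time: $g_T$ and $\vartheta$ from their sine series, and $S(u^\sigma)$ from Lemma 2.4 and [20]. After scaling, the instance has size polynomial in $N$.

*The gap.* By (5.8), $|J(u)-\tilde J(u)|\le N^Cs^5$ for $\|u\|\le N^2$, with $C$ independent of $c$. Every $u$ with $J(u)\le J_0+s^4$ satisfies this norm bound. By Proposition 5.3, $J^\star\le J_0+\frac18s^{33/8}$ if the board has a solution, and $J^\star\ge J_0+\frac12s^{33/8}$ otherwise. We take for $t$ a rational approximation of $J_0+\frac14s^{33/8}$ with accuracy $s^5$, and enlarge $B$ so that $1/B\le s^5$. Together with Lemma 5.1, this proves the first assertion.

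Solving this instance with $\varepsilon=1/(2B)$ decides the formula. Since $m\le Ck^2$ and $\log B\le C\log k$, either of the two running times in the theorem would be $e^{o(k)}$, contrary to ETH. □

## REFERENCES

1. AGMON, S., *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.
2. AHMAD ALI, A., DECKELNICK, K., & HINZE, M., Global minima for optimal control of the obstacle problem, *ESAIM Control Optim. Calc. Var.* **26** (2020). arXiv:1810.08556.
3. ANCONA, A., On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$, *J. London Math. Soc.* **34** (1986), 274–290.
4. AZOUANI, A., OLSON, E., & TITI, E. S., Continuous data assimilation using general interpolant observables, *J. Nonlinear Sci.* **24** (2014), 277–304.
5. BEBENDORF, M., & HACKBUSCH, W., Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, *Numer. Math.* **95** (2003), 1–28.
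6. DE BERG, M., BODLAENDER, H. L., KISFALUDI-BAK, S., MARX, D., & VAN DER ZANDEN, T. C., A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs, *SIAM J. Comput.* **49** (2020), 1291–1331.
7. BINDER, I., & BRAVERMAN, M., The rate of convergence of the walk on spheres algorithm, *Geom. Funct. Anal.* **22** (2012), 558–587.
8. BRENNER, S. C., & SCOTT, L. R., *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, 2008.
9. BRETT, C., ELLIOTT, C. M., HINTERMÜLLER, M., & LÖBHARD, C., Mesh adaptivity in optimal control of elliptic variational inequalities with point-tracking of the state, *Interfaces Free Bound.* **17** (2015), 21–53.
10. CHRISTOF, C., & WACHSMUTH, G., On second-order optimality conditions for optimal control problems governed by the obstacle problem, *Optimization* **70** (2021). arXiv:1906.09065.
11. CYGAN, M., FOMIN, F. V., KOWALIK, Ł., LOKSHTANOV, D., MARX, D., PILIPCZUK, M., PILIPCZUK, M., & SAURABH, S., *Parameterized Algorithms*, Springer, 2015.
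12. DEMAINE, E. D., FOMIN, F. V., HAJIAGHAYI, M., & THILIKOS, D. M., Fixed-parameter algorithms for $(k,r)$-center in planar graphs and map graphs, *ACM Trans. Algorithms* **1** (2005), 33–47.
13. FALK, R. S., Error estimates for the approximation of a class of variational inequalities, *Math. Comp.* **28** (1974), 963–971.
14. GARNETT, J. B., & MARSHALL, D. E., *Harmonic Measure*, Cambridge University Press, 2005.
15. HINTERMÜLLER, M., & KOPACKA, I., Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm, *SIAM J. Optim.* **20** (2009), 868–902.
16. IMPAGLIAZZO, R., PATURI, R., & ZANE, F., Which problems have strongly exponential complexity?, *J. Comput. System Sci.* **63** (2001), 512–530.
17. JERISON, D., & KENIG, C. E., The inhomogeneous Dirichlet problem in Lipschitz domains, *J. Funct. Anal.* **130** (1995), 161–219.
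18. KAYE, R., Minesweeper is NP-complete, *Math. Intelligencer* **22** (2000), 9–15.
19. KISFALUDI-BAK, S., Hyperbolic intersection graphs and (quasi)-polynomial time, *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2020), 1621–1638.
20. KOZLOV, M. K., TARASOV, S. P., & KHACHIYAN, L. G., The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.* **20** (1980), 223–228.
21. LICHTENSTEIN, D., Planar formulae and their uses, *SIAM J. Comput.* **11** (1982), 329–343.
22. MÅLQVIST, A., & PETERSEIM, D., Localization of elliptic multiscale problems, *Math. Comp.* **83** (2014), 2583–2603.
23. MARX, D., & PILIPCZUK, M., Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams, *ACM Trans. Algorithms* **18** (2022).
24. MEYER, C., & THOMA, O., A priori finite element error analysis for optimal control of the obstacle problem, *SIAM J. Numer. Anal.* **51** (2013), 605–628.
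25. MIGNOT, F., & PUEL, J.-P., Optimal control in some variational inequalities, *SIAM J. Control Optim.* **22** (1984), 466–476.
26. RODRIGUES, J.-F., *Obstacle Problems in Mathematical Physics*, North-Holland, Amsterdam, 1987.
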